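\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\renewcommand{\qedsymbol}{$\blacksquare$}
\title{The Exact Worst-Case Bellman Residual of\\ Approximate Value Iteration Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies approximate value iteration (AVI) with diminishing step-sizes, sampling noise and approximation errors that do not vanish. Ramaswamy and Bhatnagar state that if the errors are asymptotically bounded by $\epsilon$, then AVI converges to a point whose Bellman residual is at most $\epsilon$. We show that this conclusion fails on a six-state Markov chain, and we replace it with the best possible one. For an $\alpha$-contraction in any norm, the limiting residual is almost surely at most $\epsilon+\kappa(\alpha)\omega$. Here $\omega\le 2\epsilon$ measures the oscillation of the errors, and $\kappa(\alpha)$ is an explicit integral, equal to $\frac{\sqrt6}{\pi}(1-\alpha)^{-1/2}+O(1)$. For every $\alpha$, $\epsilon$ and $\omega$, the bound is approached arbitrarily closely by operators of finite zero-sum games. We also give a necessary and sufficient condition for the iterates to converge. For Markov decision processes, we show that convexity lowers the leading coefficient from $\sqrt6/\pi$ to $1/\sqrt2$, and that this value is optimal. Finally, we show that the worst-case limiting loss of the greedy policies is $(\sqrt2+o(1))\,\epsilon\,(1-\alpha)^{-3/2}$ as $\alpha\uparrow1$. The classical bound is $2\alpha\epsilon(1-\alpha)^{-2}$.
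\end{abstract}

\section{Introduction}\label{sec_intro}
Reinforcement learning algorithms for large Markov decision processes (MDPs) rarely evaluate the Bellman operator exactly. Expectations are replaced by samples, and the operator itself is replaced by the output of a function approximator such as a neural network. These two substitutions have different effects. Sampling noise has mean zero, and a diminishing step-size averages it out. Approximation errors are biased, and they may keep changing for as long as the algorithm runs.

Persistent errors raise three questions. Do the iterates stay bounded? How nearly do they satisfy Bellman's equation in the long run? How good are the policies that they induce? For contractions, the first question is well understood. The second concerns the \emph{Bellman residual}, which can be evaluated without knowing the solution and which controls the answer to the third. \textit{In this paper, we determine the worst-case limiting Bellman residual exactly.}

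\subsection{Approximate Value Iteration with Persistent Errors}
We study the recursion
\begin{equation}\label{avi}
J_{n+1}=J_n+a(n)\left[TJ_n-J_n+\epsilon_n+M_{n+1}\right],
\end{equation}
where $T$ is an $\alpha$-contraction with fixed point $J^*$, $\{a(n)\}$ is the step-size sequence, $\epsilon_n$ is the approximation error and $M_{n+1}$ is martingale difference noise. Bertsekas and Tsitsiklis \cite{BT} treat the undamped scheme $a(n)\equiv1$ with errors bounded in the max-norm, and Munos \cite{Munos} treats errors bounded in weighted $p$-norms. Ramaswamy and Bhatnagar \cite{RB} consider \eqref{avi} with diminishing step-sizes and $\limsup_n\nm{\epsilon_n}\le\epsilon$. Their main result, \cite[Theorem 2]{RB}, asserts that the iterates are almost surely bounded and converge to a point of
\[
\mathcal A:=\{J\mid \nm{TJ-J}\le\epsilon\}.
\]
The boundedness assertion is correct, but the second assertion is not. In Section~\ref{sec_example} we give an example in which $J_n$ does not converge and stays at a positive distance from $\mathcal A$. What remains available is the classical estimate $\limsup_n\nm{J_n-J^*}\le\epsilon/(1-\alpha)$, which bounds the residual by $(1+\alpha)\epsilon/(1-\alpha)$.

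Our main result (Theorem~\ref{thm_main}) is that, almost surely,
\begin{equation}\label{intro_bound}
\limsup_{n\to\infty}\nm{TJ_n-J_n}\le\epsilon+\kappa(\alpha)\,\omega,
\end{equation}
where
\begin{equation}\label{kappa}
\kappa(\alpha)=\frac{2\alpha}{\pi^2}\int_0^\infty\frac{y^3\cosh y}{\sinh^2y\,(\sinh y-\alpha y)}\,dy .
\end{equation}
The number $\omega$ bounds the oscillation of the errors on the time scale of the algorithm. The choice $\omega=2\epsilon$ is always allowed, so \eqref{intro_bound} needs no assumption beyond those of \cite{RB}. When $\omega=0$, it gives the residual $\epsilon$ claimed there. \textit{No smaller dimension-free bound holds, for any value of $\alpha$, $\epsilon$ or $\omega$} (Theorem~\ref{thm_sharp}).

\subsection{Stochastic Approximations and Averaged Iterations}
We combine two sets of tools. The first is the ODE method of stochastic approximation \cite{BHS}, which reduces the study of \eqref{avi} to that of bounded solutions of $\dot x=Tx-x+b(t)$. The second comes from the theory of Krasnosel'skii--Mann iterations. There, Baillon and Bruck \cite{BB} and Bravo and Cominetti \cite{BC} bound the distances between iterates by a nested family of transport problems. In our setting, the nested family collapses to one linear integral equation, which we solve in closed form. Section~\ref{sec_lit} gives a detailed comparison.

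\subsection{Markov Decision Processes and Greedy Policies}
The operators that make \eqref{intro_bound} tight come from two-player games. The Bellman operator of an MDP is convex, and in Section~\ref{sec_mdp} we show that this lowers the worst case. The coefficient $\kappa(\alpha)$ can then be replaced by $(1+o(1))/\sqrt{2(1-\alpha)}$, and Markov chains show that this is optimal. We deduce that the greedy policies lose at most $(\sqrt2+o(1))\epsilon(1-\alpha)^{-3/2}$ in the limit, again with the optimal constant. For the undamped scheme, the bound $2\alpha\epsilon(1-\alpha)^{-2}$ is known to be tight \cite{BT,SL}. \textit{A diminishing step-size therefore reduces the effect of biased errors on the policy, by a factor of order $\sqrt{1-\alpha}$.}

\section{Definitions and Notations}\label{sec_def}
We collect here the terms used in the rest of the paper. Throughout, $\beta:=1-\alpha$, inequalities between vectors are componentwise, and $\one$ is the all-ones vector. We set $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ for $t<0$.
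{\renewcommand\labelitemi{}
\begin{itemize}
\item \textbf{[Contraction and residual]} Given a norm $\nm{\cdot}$ on $\R^d$ and $0<\alpha<1$, the map $T$ is an $\alpha$-contraction if $\nm{TJ-TJ'}\le\alpha\nm{J-J'}$ for all $J,J'$. The residual of $J$ is $\nm{TJ-J}$. Recall that $\nm{J-J^*}\le\nm{TJ-J}/\beta$.
\item \textbf{[Weighted max-norm]} For a vector $\nu$ with positive entries, $\nm{J}_\nu:=\max_i|J(i)|/\nu_i$. We write $\nm{\cdot}_\infty$ when $\nu=\one$.
\item \textbf{[Monotone convex operator]} $T$ is monotone if $J\le J'$ implies $TJ\le TJ'$. It is convex if each of its components is a convex function.
\item \textbf{[Shapley operator]} The Shapley operator of a finite deterministic zero-sum game has the form $TJ(i)=\min_s\max_j[r(i,s,j)+\alpha J(j)]$. It is monotone, and it is an $\alpha$-contraction for $\nm{\cdot}_\infty$.
\item \textbf{[Algorithmic time]} Let $t_n:=\sum_{k<n}a(k)$. For $t\in[t_n,t_{n+1})$, put $\bar J(t):=J_n$ and $\bar\epsilon(t):=\epsilon_n$. The average error over a window of length $h>0$ is
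\[
\bar\epsilon_h(t):=\frac1h\int_t^{t+h}\bar\epsilon(r)\,dr .
\]
\item \textbf{[$(\epsilon,\omega)$-trajectory]} This is a bounded Lipschitz function $x:\R\to\R^d$ such that $\dot x=Tx-x+b$ almost everywhere, where the \emph{bias} $b$ is measurable and satisfies $\nm{b(t)}\le\epsilon$ and $\nm{b(s)-b(t)}\le\omega$ for all $s,t$.
\item \textbf{[$(\epsilon,\omega)$-run]} This is a sequence generated by \eqref{avi} with $M_{n+1}\equiv0$ and deterministic errors satisfying $\nm{\epsilon_n}\le\epsilon$ and $\nm{\epsilon_n-\epsilon_m}\le\omega$ for all $n,m$.
\end{itemize}}

\section{Approximate value iteration with persistent errors}\label{sec_avi}
The principal example of $T$ is the Bellman operator of a finite discounted MDP,
\begin{equation}\label{bellman}
TJ(i)=\max_{u}\Big[r(i,u)+\alpha\sum_jP(j\mid i,u)J(j)\Big].
\end{equation}
Stochastic shortest path problems in which every policy is proper give contractions for a weighted max-norm \cite[Section 2.2]{BT}. Our main theorem uses only the contraction property.

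\subsection{Assumptions used in the analysis}
Let $\{\mathcal F_n\}$ be a filtration to which $\{J_n\}$ and $\{M_n\}$ are adapted, and fix $p\in(1,2]$.
\begin{itemize}
\item[\textbf{(B1)}] $T$ is an $\alpha$-contraction for some norm $\nm{\cdot}$ on $\R^d$.
\item[\textbf{(B2)}] There are finite numbers $\epsilon$ and $\omega\le2\epsilon$, possibly depending on the sample path, such that almost surely
\begin{itemize}
\item[(i)] $\limsup_{n\to\infty}\nm{\epsilon_n}\le\epsilon$;
\item[(ii)] $\limsup_{t\to\infty}\nm{\bar\epsilon_h(t+s)-\bar\epsilon_h(t)}\le\omega$ for all $h,s>0$.
\end{itemize}
\item[\textbf{(B3)}] The step-sizes are deterministic, with $a(n)\ge0$, $\sum_na(n)=\infty$ and $\sum_na(n)^p<\infty$.
\item[\textbf{(B4)}] For some $K>0$ and all $n$, we have $\E[M_{n+1}\mid\mathcal F_n]=0$ and $\E[\nm{M_{n+1}}^p\mid\mathcal F_n]\le K(1+\nm{J_n}^p)$.
\end{itemize}
Part (ii) of (B2) is no restriction, since it follows from part (i) when $\omega=2\epsilon$. It holds with $\omega=0$ if the errors converge, or if they drift slowly in the sense that $\nm{\epsilon_{n+1}-\epsilon_n}=o(a(n))$. Assumptions (AV1)--(AV5) of \cite{RB} imply (B1)--(B4), with a weighted max-norm, $p=2$ and $\omega=2\epsilon$.

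\subsection{A six-state example}\label{sec_example}
We first show that these assumptions do not force the iterates towards $\mathcal A$. The error in the example is a fixed function of $J_n$. Since $T$ is injective, it is also a fixed function of $TJ_n$, so the approximation operator does not even vary with time.

\begin{proposition}\label{prop_example}
Let $\frac12<\alpha<1$, $\epsilon>0$, $a(n)=1/(n+1)$ and $M_{n+1}\equiv0$. Let $TJ(j)=\alpha J(j+1)$ for $j\in\mathbb Z/6\mathbb Z$, and let $\epsilon_n=\sqrt3\,\epsilon J_n/\nm{J_n}_2$. For a suitable $J_0$, the sequence $\{J_n\}$ does not converge, and for every $n$ we have $\nm{\epsilon_n}_\infty\le\epsilon$ and
\[
\nm{TJ_n-J_n}_\infty\ge\frac{\sqrt{3(1-\alpha+\alpha^2)}}{2-\alpha}\,\epsilon>\epsilon .
\]
\end{proposition}
\begin{proof}
For $\zeta\in\mathbb C$, let $J^\zeta(j):=\operatorname{Re}(\zeta e^{i\pi j/3})$. Then
\[
TJ^\zeta=J^{\alpha e^{i\pi/3}\zeta},\qquad \nm{J^\zeta}_2=\sqrt3|\zeta|,\qquad \tfrac{\sqrt3}2|\zeta|\le\nm{J^\zeta}_\infty\le|\zeta| .
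\]
Start from $J^{\zeta_0}$ with $\zeta_0=r_*:=\epsilon/(1-\alpha/2)$. Then $J_n=J^{\zeta_n}$ and $\epsilon_n=J^{\epsilon\zeta_n/|\zeta_n|}$, where
\[
\zeta_{n+1}=\zeta_n\Big[1-a(n)\Big(1-\frac\alpha2\Big)+\frac{a(n)\epsilon}{|\zeta_n|}+i\,\frac{\sqrt3}2\alpha\,a(n)\Big].
\]
Keeping only the real part of the bracket gives $|\zeta_{n+1}|\ge(1-a(n)(1-\alpha/2))|\zeta_n|+a(n)\epsilon$. By induction, $|\zeta_n|\ge r_*$. The residual is therefore at least $\frac{\sqrt3}2|1-\alpha e^{i\pi/3}|\,r_*$, which is the stated quantity. It exceeds $\epsilon$ because $2\alpha^2+\alpha-1>0$.

The real part of the bracket lies in $(0,1]$ and tends to $1$. Hence the increments of $\arg\zeta_n$ are positive, tend to zero and have infinite sum. So $\zeta_n$ circles the origin forever, at distance at least $r_*$.
\end{proof}

The proof in \cite{RB} invokes a theorem of Aubin and Cellina \cite{AC}, by which the limit of a \emph{convergent} solution of a differential inclusion is an equilibrium. Convergence is a hypothesis of that theorem, and it fails here. To bound the residual, we must control solutions that keep moving.

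\section{Bounded trajectories and a transport operator}\label{sec_traj}
This section sets up the continuous-time tools. We start with a standard comparison estimate.

\begin{lemma}\label{lem_compare}
Assume (B1). Let $x,\tilde x$ be Lipschitz on $[s,t]$, and suppose that $\dot x-Tx+x$ and $\dot{\tilde x}-T\tilde x+\tilde x$ differ by at most $\rho$ in norm, almost everywhere. Then
\[
\nm{x(t)-\tilde x(t)}\le e^{-\beta(t-s)}\nm{x(s)-\tilde x(s)}+\rho/\beta .
\]
In particular, every $(\epsilon,\omega)$-trajectory satisfies $\nm{x(t)-J^*}\le\epsilon/\beta$ for all $t$.
\end{lemma}
\begin{proof}
By variation of constants, $g:=\nm{x-\tilde x}$ satisfies
\[
e^\tau g(\tau)\le e^sg(s)+\int_s^\tau e^r(\alpha g(r)+\rho)\,dr,\qquad s\le\tau\le t.
\]
Gronwall's inequality gives the first claim. For the second, take $\tilde x\equiv J^*$ and let $s\to-\infty$.
\end{proof}

An $(\epsilon,\omega)$-trajectory is bounded, so it can be written as
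\begin{equation}\label{voc}
x(t)=\int_0^\infty e^{-r}f(t-r)\,dr
\end{equation}
with $f=Tx+b$. For $h\ge0$ and $q\in[0,1)$, define
\[
u_h(q):=\log\big(1+q(e^h-1)\big),\qquad v(q):=-\log(1-q).
\]
For any bounded measurable $f$, the function \eqref{voc} satisfies
\begin{align}
x(s+h)-x(s)&=\int_0^he^{u-h}f(s+u)\,du-(1-e^{-h})\int_0^\infty e^{-v}f(s-v)\,dv\nonumber\\
&=(1-e^{-h})\int_0^1\big[f(s+u_h(q))-f(s-v(q))\big]\,dq .\label{transport}
\end{align}
The last line pairs the times before and after $s$, working outwards from $s$. It is the continuous analogue of the inside-out transport of \cite{BB,BC}. Nested pairings of this kind are characteristic of concave costs on the line \cite{McCann}.

For nonnegative measurable $g$ on $[0,\infty)$, define the linear, order preserving operator
\[
Qg(h):=(1-e^{-h})\int_0^1g\big(u_h(q)+v(q)\big)\,dq .
\]
Let $\psi_n:=Q^n1$, so that $\psi_1(h)=1-e^{-h}$, and put
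\begin{equation}\label{psi}
\Psi:=\sum_{n\ge1}\alpha^{n-1}\psi_n,\qquad c_n:=\int_0^\infty e^{-h}\psi_n(h)\,dh .
\end{equation}
By construction, $\Psi=\psi_1+\alpha Q\Psi$.

\begin{lemma}\label{lem_concave}
$Q$ fixes the identity function $h\mapsto h$. The function $\Psi$ is nondecreasing and concave, and $0\le\Psi(h)\le\min\{1,h\}/\beta$. In particular, $\Psi$ is subadditive and $(1/\beta)$-Lipschitz.
\end{lemma}
\begin{proof}
Put $z=e^h-1$ and substitute $w=e^{u_h(q)+v(q)}-1=q(1+z)/(1-q)$. This gives
\begin{equation}\label{kernel}
Qg(h)=z\int_0^\infty\frac{g(\log(1+w))}{(1+z+w)^2}\,dw .
\end{equation}
For $g_L(h):=\min\{h,L\}$, an integration by parts yields
\[
Qg_L(h)=z\int_0^{e^L-1}\frac{dw}{(1+w)(1+z+w)}=h-\log\big(1-e^{-L}+e^{h-L}\big).
\]
This function of $h$ is nondecreasing and concave. Letting $L\to\infty$ shows that $Q$ fixes the identity. Since $\psi_1\le\min\{1,h\}$ and $Q1\le1$, we get $\psi_n\le\min\{1,h\}$ for all $n$.

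A bounded, continuous, nondecreasing, concave function $g$ with $g(0)=0$ is a mixture of the $g_L$, with nonnegative mixing measure $-g''$. Hence $Qg$ is again nondecreasing and concave. By induction, every $\psi_n$ has these properties, and so does $\Psi$.
\end{proof}

We need two more facts. The first evaluates the numbers $c_n$. The second connects \eqref{avi} to its continuous-time limit.

\begin{proposition}\label{prop_const}
For $n\ge1$,
\begin{equation}\label{cn}
c_n=\frac2{\pi^2}\int_0^\infty\Big(\frac y{\sinh y}\Big)^{n+1}y\coth y\,dy=\sqrt{\frac6{\pi^3n}}+O(n^{-3/2}).
\end{equation}
Consequently, the function $\kappa$ of \eqref{kappa} satisfies
\[
\kappa(\alpha)=\sum_{n\ge1}\alpha^nc_n=\alpha\int_0^\infty e^{-h}\Psi(h)\,dh=\frac{\sqrt6}{\pi\sqrt\beta}+O(1),
\]
and $0<\kappa(\alpha)\le\alpha/(2\beta)$.
\end{proposition}

\begin{theorem}\label{thm_track}
Under (B1)--(B4), the following holds almost surely. The sequence $\{J_n\}$ is bounded. Every sequence $s_k\to\infty$ has a subsequence along which $\bar J(s_k+\cdot)$ converges, locally uniformly, to an $(\epsilon,\omega)$-trajectory $x$. Along this subsequence, the bias $b$ of $x$ satisfies
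\begin{equation}\label{biaslimit}
\frac1h\int_t^{t+h}b(r)\,dr=\lim_{k}\bar\epsilon_h(s_k+t)\qquad\text{for all }t\in\R,\ h>0 .
\end{equation}
\end{theorem}

We call such an $x$ a \emph{limit trajectory}. Both proofs are postponed to Section~\ref{sec_proofs}, and neither depends on the next section.

\section{Analyzing the limiting Bellman residual}\label{sec_main}
The residual of a trajectory is governed by its modulus of continuity,
\[
D(h):=\sup_{t\in\R}\nm{x(t+h)-x(t)},\qquad h\ge0 .
\]

\begin{lemma}\label{lem_modulus}
Assume (B1). Every $(\epsilon,\omega)$-trajectory satisfies:
\begin{itemize}
\item[(a)] $D\le\omega\psi_1+\alpha QD$ and $D\le\omega\Psi$;
\item[(b)] $\nm{Tx(t)-x(t)}\le\epsilon+\alpha\int_0^\infty e^{-h}D(h)\,dh\le\epsilon+\kappa(\alpha)\omega$ for all $t$;
\item[(c)] $\nm{\dot x}\le(1+\kappa(\alpha))\omega$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
The function $D$ is bounded and continuous, and $f=Tx+b$ satisfies
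\[
\nm{f(s)-f(t)}\le\omega+\alpha D(|s-t|).
\]
Inserting this in \eqref{transport} gives the first inequality in (a). Iterating it gives $D\le\omega\sum_{j\le n}\alpha^{j-1}\psi_j+\alpha^n\sup D$, and we let $n\to\infty$. Next, by \eqref{voc},
\[
Tx(t)-x(t)=\int_0^\infty e^{-r}\big[Tx(t)-Tx(t-r)-b(t-r)\big]\,dr .
\]
This gives (b), in view of (a) and Proposition~\ref{prop_const}. Part (c) follows in the same way from $\dot x(t)=\int_0^\infty e^{-r}[f(t)-f(t-r)]\,dr$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm_main}
Under (B1)--(B4), the following holds almost surely.
\begin{itemize}
\item[(i)] The iterates \eqref{avi} are bounded, and $\limsup_n\nm{J_n-J^*}\le\epsilon/(1-\alpha)$.
\item[(ii)] With $\kappa(\alpha)$ given by \eqref{kappa},
\[
\limsup_{n\to\infty}\nm{TJ_n-J_n}\le\epsilon+\kappa(\alpha)\,\omega .
\]
\item[(iii)] The iterates converge if and only if there is a vector $b_\infty$ such that $\bar\epsilon_h(t)\to b_\infty$ as $t\to\infty$, for every $h>0$. In that case the limit is the unique solution of $J=TJ+b_\infty$, and it belongs to $\mathcal A$.
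\end{itemize}
\end{theorem}
\begin{proof}
Fix a sample path on which Theorem~\ref{thm_track} holds. Every limit point of the bounded sequence $\{J_n\}$ equals $x(0)$ for some limit trajectory $x$. Thus (i) follows from Lemma~\ref{lem_compare}, and (ii) from Lemma~\ref{lem_modulus}(b).

Suppose that $J_n\to J_\infty$. Every limit trajectory is then the constant $J_\infty$, so its bias equals $b_\infty:=J_\infty-TJ_\infty$ almost everywhere. In particular $\nm{b_\infty}\le\epsilon$. By \eqref{biaslimit}, every sequence $s_k\to\infty$ has a subsequence along which $\bar\epsilon_h(s_k)\to b_\infty$. Hence $\bar\epsilon_h(t)\to b_\infty$.

Conversely, suppose that all window averages tend to $b_\infty$. By \eqref{biaslimit}, every limit trajectory has bias $b_\infty$ almost everywhere. It is therefore a $(0,0)$-trajectory of the contraction $T+b_\infty$. By Lemma~\ref{lem_compare}, it is constant and equal to the fixed point of that map. So $\{J_n\}$ has only one limit point.
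\end{proof}

\begin{remark}
Under the assumptions of \cite{RB} alone, part (ii) bounds the limiting residual by
\[
(1+2\kappa(\alpha))\,\epsilon=\Big(\frac{2\sqrt6}{\pi\sqrt{1-\alpha}}+O(1)\Big)\epsilon .
\]
For every $\alpha$, this is at most $\epsilon/(1-\alpha)$, so it improves on the bound $(1+\alpha)\epsilon/(1-\alpha)$ obtained from part (i). If $\omega=0$, all limit points lie in $\mathcal A$. Part (iii) says exactly when the full conclusion stated in \cite{RB} is true.
\end{remark}

\subsection{A note on the optimality of the bound}\label{sec_sharp}
We now show that Theorem~\ref{thm_main}(ii) cannot be improved. The first lemma provides a Kantorovich potential for the pairing in \eqref{transport}. The second turns a continuous-time example into a run of the algorithm.

\begin{lemma}\label{lem_potential}
For each $h>0$ there is a function $\Phi_h:\R\to\R$ with $\Phi_h(0)=0$ such that
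\begin{align}
|\Phi_h(s)-\Phi_h(t)|&\le\Psi(|s-t|)&&\text{for all }s,t,\label{pot1}\\
\Phi_h(u_h(q))-\Phi_h(-v(q))&=\Psi\big(u_h(q)+v(q)\big)&&\text{for all }q\in[0,1).\label{pot2}
\end{align}
\end{lemma}
\begin{proof}
Write $u=u_h$. By Lemma~\ref{lem_concave}, the right derivative $\Psi'$ is bounded, nonnegative and nonincreasing. The maps $u$ and $v$ are increasing bijections from $[0,1)$ onto $[0,h)$ and $[0,\infty)$. Define
\[
\Phi_h(u(q)):=\int_0^q\Psi'(u+v)\,u'\,dr,\qquad \Phi_h(-v(q)):=-\int_0^q\Psi'(u+v)\,v'\,dr,
\]
where $u$ and $v$ are evaluated at $r$ inside the integrals. Extend $\Phi_h$ continuously by a constant on $[h,\infty)$. Identity \eqref{pot2} is then the chain rule.

We have $0\le\Phi_h'(t)\le\Psi'(|t|)$ almost everywhere. If $s$ and $t$ have the same sign, \eqref{pot1} follows from this and the subadditivity of $\Psi$. Now let $t=u(q)$ and $s=-v(q')$. If $q\le q'$, then
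\begin{align*}
\Phi_h(t)-\Phi_h(s)&=\Psi(u(q)+v(q))+\int_q^{q'}\Psi'(u(r)+v(r))\,v'(r)\,dr\\
&\le\Psi(u(q)+v(q))+\int_q^{q'}\Psi'(u(q)+v(r))\,v'(r)\,dr=\Psi(t-s).
\end{align*}
If $q>q'$, the same computation applies with $u$ and $v$ interchanged. The remaining case $s<0$, $t\ge h$ follows by continuity and the monotonicity of $\Psi$.
\end{proof}

\begin{lemma}\label{lem_realize}
Assume (B1) and (B3). Let $b:[-L,0)\to\R^d$ be a step function with $\nm{b(t)}\le\epsilon$ and $\nm{b(s)-b(t)}\le\omega$ for all $s,t$. Let $x$ be Lipschitz on $[-L,0]$, with $\nm{\dot x-Tx+x-b}\le\rho$ almost everywhere. Then, from any $J_0$, there is an $(\epsilon,\omega)$-run with a limit point $\hat J$ such that
\[
\nm{\hat J-x(0)}\le e^{-\beta L}\big(\epsilon/\beta+\nm{x(-L)-J^*}\big)+\rho/\beta .
\]
\end{lemma}
\begin{proof}
Extend $b$ to $\R$ with period $L$, and put $\epsilon_n:=b(t_n)$. Apply Theorem~\ref{thm_track} with $s_k=kL$, and let $\tilde x$ be a limit trajectory. The functions $\bar\epsilon$ and $b$ differ only on intervals $[t_n,t_{n+1})$ that contain a jump of $b$, and $a(n)\to0$. So \eqref{biaslimit} shows that the bias of $\tilde x$ equals $b$ almost everywhere. Take $\hat J:=\tilde x(0)$. The claim follows from Lemma~\ref{lem_compare} on $[-L,0]$, because $\nm{\tilde x(-L)-J^*}\le\epsilon/\beta$.
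\end{proof}

\begin{theorem}\label{thm_sharp}
Let $0<\alpha<1$, $0\le\omega\le2\epsilon$ and $\delta>0$. There is a Shapley operator $T$ with discount factor $\alpha$ and finitely many states that has the following property. For all step-sizes satisfying (B3) and every $J_0$, there is an $(\epsilon,\omega)$-run with
\[
\limsup_{n\to\infty}\nm{TJ_n-J_n}_\infty\ge\epsilon+\kappa(\alpha)\omega-\delta .
\]
\end{theorem}
\begin{proof}
We first construct a curve, and then an operator that fits it. All norms are max-norms. Let $L$ be a large integer, and let $\mathcal G:=\{-L,-L+\frac1L,\dots,0\}$. The states are a special state $0$ and the ordered pairs of distinct points of $\mathcal G$. For $s<t$ in $\mathcal G$ and $\tau\in\R$, set
\begin{align*}
y_{(s,t)}(\tau)&:=\alpha\omega\,\Phi_{t-s}(\tau-s),& b_{(s,t)}(\tau)&:=\tfrac\omega2\sgn(\tau-s),\\
y_{(t,s)}(\tau)&:=-y_{(s,t)}(\tau),& b_{(t,s)}(\tau)&:=-b_{(s,t)}(\tau),\\
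y_0(\tau)&:=-\alpha\omega\,\Psi(|\tau|),& b_0(\tau)&:=-\epsilon .
\end{align*}
Then $b$ is a step function with norm at most $\epsilon$ and oscillation at most $\omega$. By \eqref{pot1} and Lemma~\ref{lem_concave},
\begin{equation}\label{ylip}
\nm{y(s)-y(t)}\le\alpha\omega\Psi(|s-t|)\qquad\text{for all }s,t\in\R .
\end{equation}
Define $x$ by \eqref{voc} with $f=y+b$, so that $\dot x=y-x+b$. For $s<t$ in $\mathcal G$ and $h=t-s$, equations \eqref{transport} and \eqref{pot2} give
\[
x_{(s,t)}(t)-x_{(s,t)}(s)=\omega\psi_1(h)+\alpha\omega\,Q\Psi(h)=\omega\Psi(h).
\]
Since $x_{(t,s)}=-x_{(s,t)}$, it follows that
\begin{equation}\label{spread}
\max_j\big[x_j(t)-x_j(s)\big]\ge\omega\Psi(|t-s|)\qquad\text{for all }s,t\in\mathcal G .
\end{equation}

Following McShane's extension formula \cite{McShane}, define the Shapley operator
\[
TJ(i):=\min_{s\in\mathcal G}\max_j\big[y_i(s)-\alpha x_j(s)+\alpha J(j)\big].
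\]
Take $J=x(t)$ with $t\in\mathcal G$. By \eqref{spread} and \eqref{ylip}, each term of the minimum is at least $y_i(t)$, and the term $s=t$ equals $y_i(t)$. Hence $Tx(t)=y(t)$ on $\mathcal G$. At time $0$ and state $0$, we obtain
\begin{equation}\label{peak}
\nm{Tx(0)-x(0)}\ge y_0(0)-x_0(0)=\epsilon+\alpha\omega\int_0^\infty e^{-r}\Psi(r)\,dr=\epsilon+\kappa(\alpha)\omega .
\end{equation}

It remains to apply Lemma~\ref{lem_realize}. By Lemma~\ref{lem_concave}, $y$ is bounded by $2\epsilon/\beta$ and is $(2\epsilon/\beta)$-Lipschitz. Therefore $x$ is bounded by $3\epsilon/\beta$ and is $(6\epsilon/\beta)$-Lipschitz. Comparing with the nearest grid point gives $\nm{Tx-y}\le8\epsilon/(\beta L)$ on $[-L,0]$. Also, $\nm{x(-L)-J^*}\le\nm{y(-L)-x(-L)}/\beta\le5\epsilon/\beta^2$. We obtain a run with a limit point $\hat J$ such that
\[
\nm{\hat J-x(0)}\le\frac{\epsilon}{\beta^2}\Big(6e^{-\beta L}+\frac8L\Big).
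\]
For large $L$, the right-hand side is at most $\delta/2$. The residual is a $2$-Lipschitz function of $J$, so \eqref{peak} completes the proof.
\end{proof}

\begin{remark}
Since $\kappa(\alpha)>0$, the residual bound $\epsilon$ fails for every $\alpha$ as soon as $\omega>0$ is allowed. The number of states in Theorem~\ref{thm_sharp} grows as $\delta\downarrow0$. We do not determine the worst case in a fixed dimension.
\end{remark}

\subsection{Relevance to literature}\label{sec_lit}
The stability of \eqref{avi} is not new. For max-norm contractions it follows from the methods of Tsitsiklis \cite{Tsitsiklis} and \cite[Chapter 4]{BT}, and it is asserted in \cite{RB} and, for an asynchronous scheme, in \cite{RBQ}. Noise with only $p$ moments is studied in \cite{NNNM}. The distance bound in Theorem~\ref{thm_main}(i) is also classical.

The closest results on residuals concern Krasnosel'skii--Mann iterations. Baillon and Bruck \cite{BB} and Cominetti, Soto and Vaisman \cite{CSV} prove the inverse square root rate for exact iterations of nonexpansive maps. Bravo and Cominetti \cite{BC} show that the recursive transport bounds are tight. They use one coordinate for each pair of times, built from a dual solution of the transport problem, and we have borrowed this device in Theorem~\ref{thm_sharp}. Bravo, Cominetti and Lee \cite{BCL} extend the tight recursive bounds to Lipschitz maps, including contractions. These works assume that $T$ is evaluated exactly. Martingale noise is treated in \cite{BC24}.

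Errors are allowed by Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}, whose bound is designed for errors that vanish and diverges when they persist. Their Theorem 1.1 can nevertheless be restarted on windows of length $1/(2\beta)$ and combined with the classical distance bound. In the noise-free case, this yields the order $\epsilon/\sqrt\beta$ with leading coefficient $\sqrt{32/\pi}\approx3.19$. The order of the upper bound is thus implicit in \cite{BCP}. The exact leading coefficient is $2\sqrt6/\pi\approx1.56$ for contractions, and the next sections show that it is $\sqrt2$ for MDPs. To our knowledge, the formula \eqref{kappa}, the dependence on $\omega$, the matching lower bounds and the results of Section~\ref{sec_mdp} have not appeared before.

\section{Stability analysis and evaluation of the constant}\label{sec_proofs}
We now supply the two proofs postponed in Section~\ref{sec_traj}.

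\subsection{Stability and limit trajectories}
The first step adapts the rescaling idea of \cite{Tsitsiklis}. The second is the usual compactness argument of the ODE method \cite{BHS}. We use Chow's theorem \cite[Theorem 2.17]{HH}: for $1\le p\le2$, a series $\sum X_n$ of real martingale differences converges almost surely on the event $\{\sum\E[|X_{n+1}|^p\mid\mathcal F_n]<\infty\}$.

\begin{proof}[Proof of Theorem~\ref{thm_track}]
\emph{Step 1: boundedness.} Let $G_n:=1+\max_{k\le n}\nm{J_k-J^*}$ and $N_{n+1}:=M_{n+1}/G_n$. By (B4), the $N_{n+1}$ are martingale differences whose conditional $p$-th moments are bounded by a constant. By (B3) and Chow's theorem, applied to each coordinate, $\sum_na(n)N_{n+1}$ converges almost surely.

Fix a sample path on which this series converges and (B2) holds. Choose $n_0$ such that, for all $n\ge j\ge n_0$,
\[
a(n)\le1,\qquad \nm{\epsilon_n}\le\epsilon+1,\qquad \Big\lVert\sum_{k=j}^na(k)N_{k+1}\Big\rVert\le\frac\beta4 .
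\]
Let $W_{n_0}:=0$ and $W_{n+1}:=(1-a(n))W_n+a(n)M_{n+1}$. Then
\[
W_{n+1}=\sum_{k=n_0}^n\Big[G_k\prod_{j=k+1}^n(1-a(j))\Big]a(k)N_{k+1}.
\]
The bracketed weights are nonnegative, nondecreasing in $k$ and at most $G_n$. Summation by parts gives $\nm{W_{n+1}}\le\beta G_n/4$. Hence $z_n:=\nm{J_n-W_n-J^*}$ satisfies
\[
z_{n+1}\le(1-\beta a(n))z_n+a(n)\big(\beta G_n/4+\epsilon+1\big).
\]
By induction, $z_n\le z_{n_0}+G_n/4+(\epsilon+1)/\beta$. Adding the bound on $W_n$ and taking the running maximum, we get $G_n\le G_{n_0}+(\epsilon+1)/\beta+G_n/2$. So $\{G_n\}$ is bounded. It is also monotone, so $\sum_na(n)M_{n+1}$ converges by Abel's test.

\emph{Step 2: limit trajectories.} The function $F:=T\bar J-\bar J+\bar\epsilon$ is bounded, $a(n)\to0$, and the noise series converges. Summing \eqref{avi} therefore gives
\begin{equation}\label{integrated}
\sup_{t\ge s}\Big\lVert\bar J(t)-\bar J(s)-\int_s^tF(r)\,dr\Big\rVert\longrightarrow0\qquad\text{as }s\to\infty .
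\end{equation}
On each compact interval, the functions $\bar J(s_k+\cdot)$ are thus within $o(1)$ of a bounded, equi-Lipschitz family. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly to a bounded Lipschitz function $x$. Passing to the limit in \eqref{integrated},
\begin{equation}\label{quotient}
\frac1h\Big[x(t+h)-x(t)-\int_t^{t+h}(Tx-x)\,dr\Big]=\lim_k\bar\epsilon_h(s_k+t).
\end{equation}
Define $b:=\dot x-Tx+x$ at the points where $x$ is differentiable. Then \eqref{quotient} is \eqref{biaslimit}. By (B2), the right-hand side of \eqref{quotient} has norm at most $\epsilon$, and its values at any two times differ by at most $\omega$. Letting $h\downarrow0$ gives the same bounds for $b$ at the points of differentiability. On the remaining null set, we give $b$ one fixed value that it already takes.
\end{proof}

\subsection{Evaluating the constant}
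We diagonalize the kernel in \eqref{kernel} with a classical integral transform. For $k>0$, let
\[
\phi_k(z):={}_2F_1(1+ik,1-ik;2;-z),\qquad \hat f(k):=\int_0^\infty f(z)\phi_k(z)\,z\,dz .
\]
The Plancherel theorem for the Jacobi transform with parameters $(1,0)$ \cite[Section 2]{Koornwinder}, written in the variable $z=\sinh^2t$, states that $f\mapsto\hat f$ extends to an isometry from $L^2((0,\infty),z\,dz)$ onto $L^2((0,\infty),\varrho(k)\,dk)$, where
\[
\varrho(k)=\frac1{2\pi}\left|\frac{\Gamma(1+ik)^2}{\Gamma(2ik)}\right|^2=2k^3\coth(\pi k).
\]
The two transforms computed below are known; see Neretin \cite[Lemma 2.2]{Neretin}. We derive them for completeness.

\begin{proof}[Proof of Proposition~\ref{prop_const}]
Put $f_\sigma(z):=(1+z)^{-\sigma}$ and
\[
\mathcal Kf(z):=\int_0^\infty\frac{f(w)\,w\,dw}{(1+z+w)^2},\qquad \lambda(k):=|\Gamma(1+ik)|^2=\frac{\pi k}{\sinh\pi k}.
\]
By \eqref{kernel}, $\psi_n(\log(1+z))=z\,\mathcal K^{n-1}f_1(z)$. Hence
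\begin{equation}\label{cn_inner}
c_n=\int_0^\infty(\mathcal K^{n-1}f_1)\,f_2\;z\,dz .
\end{equation}

\emph{Step 1: the transform of $f_\sigma$.} With $t=z/(1+z)$, Pfaff's transformation reads
\[
\phi_k(z)=(1-t)^{1+ik}\sum_{m\ge0}\frac{(1+ik)_m^2}{(2)_m\,m!}\,t^m .
\]
Since $\prod_{j\ge1}(1+k^2/j^2)=1/\lambda(k)$, the $m$-th coefficient has modulus at most $1/((m+1)\lambda(k))$. In particular,
\begin{equation}\label{phibound}
|\phi_k(z)|\le\frac{\log(1+z)}{\lambda(k)\,z},\qquad z>0 .
\end{equation}
For $\sigma>1$, the same coefficient bound lets us integrate term by term. The beta integral and Gauss's summation formula then give
\begin{equation}\label{fhat}
\hat f_\sigma(k)=\frac{\Gamma(\sigma-1+ik)}{\Gamma(\sigma+1+ik)}\,{}_2F_1(1+ik,1+ik;\sigma+1+ik;1)=\frac{|\Gamma(\sigma-1+ik)|^2}{\Gamma(\sigma)^2}.
\end{equation}

\emph{Step 2: eigenfunctions.} For $|z|<1$, expand the kernel of $\mathcal K$ in powers of $z$ and use \eqref{fhat}:
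\[
\mathcal K\phi_k(z)=\sum_{m\ge0}(m+1)(-z)^m\hat f_{m+2}(k)=\lambda(k)\sum_{m\ge0}\frac{|(1+ik)_m|^2}{(m+1)!\,m!}(-z)^m=\lambda(k)\phi_k(z).
\]
Both ends are analytic on $\mathbb C\setminus(-\infty,-1]$, so the identity holds for all $z>0$.

\emph{Step 3: Plancherel's formula.} Let $1<\sigma<2$. We have
\[
\mathcal Kf_\sigma(z)\le\int_0^\infty\frac{w^{1-\sigma}\,dw}{(1+z+w)^2}=C_\sigma f_\sigma(z)
\]
with $C_\sigma<\infty$. So each $\mathcal K^jf_\sigma$ is nonnegative and bounded by a multiple of $f_\sigma$. It lies in $L^2(z\,dz)$, and by \eqref{phibound} its transform converges absolutely. Fubini's theorem and Step 2 show that this transform is $\lambda^j\hat f_\sigma$. Since $\hat f_2=\lambda$,
\[
\int_0^\infty(\mathcal K^{n-1}f_\sigma)f_2\,z\,dz=\int_0^\infty\lambda(k)^n\;k^2\hat f_\sigma(k)\;2k\coth(\pi k)\,dk .
\]
Let $\sigma\downarrow1$. The left-hand side increases to \eqref{cn_inner}. On the right, $k^2\hat f_\sigma(k)\le|\Gamma(\sigma+ik)|^2/\Gamma(\sigma)^2\le1$, and $k^2\hat f_\sigma(k)\to\lambda(k)$. Dominated convergence and the substitution $y=\pi k$ give the integral in \eqref{cn}.

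\emph{Step 4: consequences.} Since $\log(y/\sinh y)=-y^2/6+O(y^4)$, Laplace's method gives the expansion in \eqref{cn}. Summing a geometric series under the integral shows that $\sum_n\alpha^nc_n$ equals \eqref{kappa}. The asymptotic formula for $\kappa$ follows from
\begin{equation}\label{polylog}
\sum_{n\ge1}\alpha^nn^{-1/2}=\sqrt{\pi/\beta}+O(1),
\end{equation}
which is obtained by comparison with an integral. Finally, \eqref{cn} shows that the $c_n$ are positive and decreasing, and \eqref{psi} gives $c_1=\frac12$. Hence $0<\kappa(\alpha)\le\alpha/(2\beta)$.
\end{proof}

\section{Markov decision processes and greedy policies}\label{sec_mdp}
The operator in Theorem~\ref{thm_sharp} contains both a minimum and a maximum. A Bellman operator contains only one of them. We capture this with one more assumption.
\begin{itemize}
\item[\textbf{(B5)}] The norm in (B1) is a weighted max-norm, and $T$ is monotone and convex.
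\end{itemize}
It holds for \eqref{bellman}, for stochastic shortest path problems in which every policy is proper, and for the corresponding operators on $Q$-factors. When costs are minimized, it holds for $J\mapsto-T(-J)$.

The idea is to smooth a trajectory in time. By convexity, the smoothed trajectory satisfies a one-sided version of \eqref{voc}. By smoothness, the exponential delay in that equation can be replaced by its mirror image, which has the same first two moments. This makes available a reflection coupling, in the spirit of \cite{LR}.

\begin{lemma}\label{lem_convex}
There is an absolute constant $C$ such that, under (B1) and (B5), every $(\epsilon,\omega)$-trajectory satisfies
\[
\alpha\int_0^\infty e^{-h}D(h)\,dh\le\omega\Big(\frac1{\sqrt{2\beta}}+C\beta^{-2/5}\Big).
\]
\end{lemma}
\begin{proof}
If $\omega=0$ or $\alpha<3/4$, the claim follows from Lemma~\ref{lem_modulus}(b) with $C=3/2$. So let $\alpha\ge3/4$. After rescaling the coordinates, we may assume that $\nu=\one$ and $\omega=1$. All implied constants below are absolute. If $J\le J'+c\one$ with $c\ge0$, monotonicity and (B1) give
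\begin{equation}\label{onesided}
TJ\le T(J'+c\one)\le TJ'+\alpha c\one .
\end{equation}
By Lemma~\ref{lem_modulus}(c), $x$ and $Tx$ are $\Lambda$-Lipschitz, where $\Lambda:=1+\kappa(\alpha)=O(\beta^{-1/2})$.

\emph{Step 1: smoothing and reflection.} Let $Z$ be standard normal, and let $\xi$ be an independent exponential variable with mean $1$. Put
\[
\sigma:=\beta^{-3/10},\qquad \eta:=2\Lambda/\sigma^2=O(\beta^{1/10}),
\]
and define $\tilde x(t):=\E\,x(t+\sigma Z)$ and $g(t):=\E\,Tx(t+\sigma Z)$. Then $\nm{\tilde x-x}\le\Lambda\sigma$, and $g\ge T\tilde x$ by Jensen's inequality. Differentiating the Gaussian density twice and $Tx$ once gives
\[
\nm{g'''}\le\Lambda\sigma^{-2}\,\E|Z^2-1|\le\sqrt2\,\Lambda\sigma^{-2}.
\]
The variables $1-\xi$ and $\xi-1$ have the same first two moments, and $\E|\xi-1|^3\le3$. A Taylor expansion about $t-1$ therefore gives $\nm{\E\,g(t-\xi)-\E\,g(t-2+\xi)}\le\eta$. By \eqref{voc},
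\begin{align*}
x(t)&=\E\big[Tx(t-\xi)+b(t-\xi)\big],\\
\tilde x(t+h)&=\E\big[g(t+h-\xi)+b(t+h+\sigma Z-\xi)\big]\\
&\ge\E\big[T\tilde x(t+h-2+\xi)+b(t+h+\sigma Z-\xi)\big]-\eta\one .
\end{align*}
For $h\in\R$, define the bounded continuous function
\[
\Delta(h):=\sup_t\max_i\big[x_i(t)-\tilde x_i(t+h)\big]^+ .
\]
Subtracting the two relations above and using \eqref{onesided}, we obtain
\begin{equation}\label{delta}
\Delta(h)\le1+\eta+\alpha\,\E\,\Delta\big(h+2(\xi-1)\big).
\end{equation}
We also have the crude bound $\Delta(h)\le\Lambda(|h|+\sigma)$.

\emph{Step 2: a random walk estimate.} Fix $h\ne0$. Let $H_0=h$ and $H_{k+1}=H_k+2(\xi_{k+1}-1)$, where the $\xi_k$ are independent copies of $\xi$. Let $\tau$ be the first $k$ with $hH_k\le0$. It is finite almost surely, since the walk has mean zero. If $h>0$, then $H_\tau\in[-2,0]$. If $h<0$, then by lack of memory $H_\tau/2$ is exponential with mean $1$ and independent of $\tau$. In both cases $\E|H_\tau|\le2$. Iterating \eqref{delta} up to time $\tau$ gives
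\begin{equation}\label{delta2}
\Delta(h)\le(1+\eta)\frac{1-\E\alpha^\tau}\beta+\Lambda(2+\sigma).
\end{equation}
Let $\theta>0$ solve $\alpha e^\theta=1+\theta$. Then $\theta=\sqrt{2\beta}+O(\beta)$, and $\theta<1$ because $\alpha>2/e$. Moreover,
\[
\alpha\,\E e^{-\theta(\xi-1)}=1,\qquad \alpha\,\E e^{\theta(\xi-1)}=\frac{1+\theta}{1-\theta}\,e^{-2\theta}\ge1 .
\]
If $h>0$, the process $\alpha^ke^{-\theta H_k/2}$ stopped at $\tau$ is a bounded martingale. This gives $e^{-\theta h/2}\le e^\theta\,\E\alpha^\tau$. If $h<0$, the process $\alpha^ke^{\theta H_k/2}$ stopped at $\tau$ is a submartingale, dominated by the integrable variable $e^{\theta H_\tau/2}$. This gives $e^{-\theta|h|/2}\le\E\alpha^\tau/(1-\theta)$. In both cases,
\[
1-\E\alpha^\tau\le\tfrac\theta2(|h|+2).
\]
Since $D(h)\le\max\{\Delta(h),\Delta(-h)\}+\Lambda\sigma$, inequality \eqref{delta2} yields $D(h)\le Sh+B$ for all $h\ge0$, where
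\[
S:=\frac{(1+\eta)\theta}{2\beta}=\frac1{\sqrt{2\beta}}+O(\beta^{-2/5}),\qquad B:=2S+2\Lambda(1+\sigma)=O(\beta^{-4/5}).
\]

\emph{Step 3: reducing the additive term.} By Lemma~\ref{lem_modulus}(a), $D\le\psi_1+QD$. Iterate this $n$ times. Since $Q$ fixes the identity and $Q^n1=\psi_n$, we get
\[
D(h)\le\sum_{j=1}^n\psi_j(h)+Sh+B\psi_n(h).
\]
Integrating against $e^{-h}$ and using \eqref{cn},
\[
\int_0^\infty e^{-h}D(h)\,dh\le S+\sum_{j=1}^nc_j+Bc_n=S+O\Big(\sqrt n+\frac B{\sqrt n}\Big).
\]
The choice $n=\lceil\beta^{-4/5}\rceil$ completes the proof.
\end{proof}

To state the result, let $C$ be the constant of Lemma~\ref{lem_convex} and define
\[
\kappa_+(\alpha):=\min\Big\{\kappa(\alpha),\ \frac1{\sqrt{2\beta}}+C\beta^{-2/5}\Big\},\qquad \kappa_-(\alpha):=\sum_{k\ge1}\alpha^k\frac{k^ke^{-k}}{k!}.
\]
By Stirling's formula and \eqref{polylog}, $\kappa_-(\alpha)=1/\sqrt{2\beta}+O(1)$. Thus $\kappa_+(\alpha)/\kappa_-(\alpha)\to1$ as $\alpha\uparrow1$. For a discounted MDP, let $\mu_n$ be any policy attaining the maximum in \eqref{bellman} at $J_n$, and let $J^{\mu_n}$ be its value.

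\begin{theorem}\label{thm_mdp}
\begin{itemize}
\item[(i)] Under (B1)--(B5), almost surely,
\[
\limsup_{n\to\infty}\nm{TJ_n-J_n}_\nu\le\epsilon+\kappa_+(\alpha)\,\omega .
\]
If $T$ is given by \eqref{bellman} and $\nu=\one$, then also
\[
\limsup_{n\to\infty}\nm{J^*-J^{\mu_n}}_\infty\le\frac{\alpha}{1-\alpha}\big(2\epsilon+\kappa_+(\alpha)\,\omega\big).
\]
\item[(ii)] Let $0<\alpha<1$, $0<\omega\le2\epsilon$ and $\delta>0$, and let the step-sizes satisfy (B3). There are a finite MDP with one action and an $(\epsilon,\omega)$-run for which
\[
\limsup_{n\to\infty}\nm{TJ_n-J_n}_\infty\ge\epsilon+\kappa_-(\alpha)\,\omega-\delta .
\]
There are also a finite MDP with two actions and an $(\epsilon,\omega)$-run for which
\[
\limsup_{n\to\infty}\nm{J^*-J^{\mu_n}}_\infty\ge\frac\alpha{1-\alpha}\,\kappa_-(\alpha)\,\omega-\delta .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Every limit point of $\{J_n\}$ lies on a limit trajectory, so the first bound follows from Lemmas~\ref{lem_modulus}(b) and~\ref{lem_convex}. For the second, write $\mu=\mu_n$, and let $T_\mu$ be the evaluation operator of $\mu$. It is an $\alpha$-contraction with fixed point $J^\mu$, and $T_\mu J_n=TJ_n$. Hence $\nm{J_n-J^\mu}\le\nm{TJ_n-J_n}/\beta$. Since $J^*-J^\mu=(TJ^*-TJ_n)+(T_\mu J_n-T_\mu J^\mu)$,
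\[
\nm{J^*-J^\mu}\le\alpha\nm{J^*-J_n}+\frac\alpha\beta\nm{TJ_n-J_n}.
\]
Now use the first bound and Theorem~\ref{thm_main}(i).

(ii) We use a shift, the standard linear example for averaged iterations \cite{CSV}. The states are $0,\dots,m+1$, and all rewards are zero. Let $TJ(i)=\alpha J(i+1)$ for $i\le m$, and $TJ(m+1)=\alpha J(m+1)$. Take the bias
\[
b_0\equiv\epsilon,\qquad b_k(t)=-\tfrac\omega2\sgn(t+k)\quad(1\le k\le m),\qquad b_{m+1}\equiv0 .
\]
With $\gamma_k(r):=r^ke^{-r}/k!$, the corresponding $(\epsilon,\omega)$-trajectory is given by $x_{m+1}\equiv0$ and
\[
x_i(t)=\sum_{k=i}^m\alpha^{k-i}\int_0^\infty\gamma_{k-i}(r)\,b_k(t-r)\,dr,\qquad 0\le i\le m .
\]
For $k\ge1$, the derivative $\gamma_k'=\gamma_{k-1}-\gamma_k$ has the sign of $k-r$. Therefore
\begin{equation}\label{chain}
x_0(0)-\alpha x_1(0)=\epsilon+\frac\omega2\sum_{k=1}^m\alpha^k\int_0^\infty|\gamma_k'(r)|\,dr=\epsilon+\omega\sum_{k=1}^m\alpha^k\gamma_k(k).
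\end{equation}
The last sum tends to $\kappa_-(\alpha)$ as $m\to\infty$. Here $J^*=0$, so $\nm{x}\le\epsilon/\beta$. Lemma~\ref{lem_realize}, with $\rho=0$, gives a run $\{J_n\}$ with a limit point $\hat J$ within $2\epsilon e^{-\beta L}/\beta$ of $x(0)$. Taking $m$ and $L$ large proves the first claim.

For the second claim, we add a costly self-loop, as in the examples of \cite{BT,SL}. Fix $0<c<\alpha\omega\kappa_-(\alpha)$. By \eqref{chain} and $\beta|x_1(0)|\le\epsilon$,
\[
x_0(0)-x_1(0)\ge\omega\sum_{k=1}^m\alpha^k\gamma_k(k).
\]
So we may choose $m$ and $L$ such that $\alpha(\hat J(0)-\hat J(1))>c$. Give state $0$ a second action, which earns reward $-c$ and stays at $0$. The optimal value is still zero.

Let $\{J_n'\}$ be the run for the new MDP, with the same errors and the same starting point. No other state leads to $0$, so $J_n'(i)=J_n(i)$ for $i\ge1$. The new action can only increase the operator at state $0$. Hence $d_n:=J_n'(0)-J_n(0)$ satisfies $d_{n+1}\ge(1-a(n))d_n$, and $\liminf_nd_n\ge0$. Along a subsequence on which $J_n\to\hat J$, we thus eventually have
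\[
-c+\alpha J_n'(0)>\alpha J_n'(1).
\]
At these times the self-loop is the only greedy action at state $0$, and the greedy policy loses $c/\beta$. It remains to take $c$ close to $\alpha\omega\kappa_-(\alpha)$.
\end{proof}

\begin{remark}
Take $\omega=2\epsilon$, so that the errors are restricted only by their size. Over all finite discounted MDPs, the worst-case limiting residual and policy loss are, respectively,
\[
\frac{\sqrt2\,\epsilon}{(1-\alpha)^{1/2}}\Big(1+O\big((1-\alpha)^{1/10}\big)\Big)\quad\text{and}\quad\frac{\sqrt2\,\epsilon}{(1-\alpha)^{3/2}}\Big(1+O\big((1-\alpha)^{1/10}\big)\Big).
\]
Since $\kappa(\alpha)\le\alpha/(2\beta)$, the policy bound in part (i) is smaller than the classical $2\alpha\epsilon/(1-\alpha)^2$ for every $\alpha$.
\end{remark}

\section{Conclusions}
Under persistent errors, approximate value iteration need not converge, and its limit points need not be fixed points of the perturbed Bellman operator. We showed that the exact dimension-free bound on their residual is $\epsilon+\kappa(\alpha)\omega$. The size of the errors enters this bound without amplification. Only their oscillation is amplified, by a factor of the order of the square root of the horizon. We also characterized when the iterates converge. For MDPs, we found the optimal leading constants for both the residual and the loss of the greedy policies.

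Some questions remain. For MDPs and a fixed discount factor, we only know that the optimal coefficient of $\omega$ lies between $\kappa_-(\alpha)$ and $\kappa_+(\alpha)$. It would also be useful to know the worst case for a given number of states, and for asynchronous updates, in which different components run on different clocks.

\end{document}
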